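# On the Lavrentiev phenomenon for autonomous Darboux–Goursat problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int f(z,u)\,dx$ subject to $\partial^d z/\partial x_1\cdots\partial x_d=u$ on the unit cube, $d\ge2$, with zero Goursat data and unconstrained controls. The integrand is convex in $u$, bounded below by $c|u|^p$ with $p>1$, and locally Lipschitz in $z$ with a constant of order $1+|u|^q$. We show that the critical exponent is $q_d=2p-1+p/(d-1)$. For $q<q_d$, bounded controls give the same infimum as integrable ones. For $q>q_d$, this fails for some smooth integrand, provided that the state has at least $d+3$ components (two suffice if $d=2$). For two variables and vector states, a gap is excluded for the whole class if and only if $q\le3p-1$. We also prove that optimal controls are bounded if $q<q_d$ and $f$ is a $C^1$ function of growth $p$.

## 1. Introduction

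The simplest autonomous control problem in one variable is

$$\int_0^1 f(z,u)\,dt\to\min,\qquad \dot z=u,\quad z(0)=0. \tag{1.1}$$

Existence theory supplies an integrable optimal control, while the classical maximum principle and numerical methods work with bounded ones. For (1.1), the two settings agree. Clarke and Vinter [11] proved that optimal controls are bounded when $f$ is locally Lipschitz, and convex and superlinear in $u$. Alberti and Serra Cassano [2] proved, under much weaker assumptions, that bounded controls give the same infimum as integrable ones. Neither theorem restricts the growth of $f_z$.

We ask what becomes of these theorems for the system

$$Dz:=\frac{\partial^d z}{\partial x_1\cdots\partial x_d}=u\ \text{ on }K=[0,1]^d,\qquad z=0\ \text{ where }x_1\cdots x_d=0, \tag{1.2}$$

with $d\ge2$. For $d=2$ this is the Darboux–Goursat system. A control $u\in L^1(K,\mathbb R^n)$ has the trajectory and the cost

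$$z_u(x)=\int_{[0,x]}u,\qquad I(u)=\int_K f(z_u,u)\,dx, \tag{1.3}$$

where $[0,x]=\prod_i[0,x_i]$. Given $p>1$ and $q\ge0$, we use the following conditions:

1. $f$ is continuous on $\mathbb R^n\times\mathbb R^n$ and convex in $u$;
2. $f(z,u)\ge c|u|^p$ for some $c>0$;
3. for every $\varrho$ there is $C_\varrho$ such that $|f(z,u)-f(z',u)|\le C_\varrho(1+|u|^q)|z-z'|$ when $|z|,|z'|\le\varrho$.

Some statements also involve an upper bound with an exponent $r\ge p$:

$$f(z,u)\le C_\varrho(1+|u|^r)\quad\text{for }|z|\le\varrho. \tag{1.4}$$

Let $m$ and $m_\infty$ be the infima of $I$ over integrable and over essentially bounded controls. The inequality $m<m_\infty$ is called the Lavrentiev phenomenon. For $d=2$, Idczak and Walczak [15, Theorem 4.7] proved the existence of an optimal process when the control is confined to a compact convex set. The number $m_\infty$ is the limit of their minimal values as that set exhausts $\mathbb R^n$.

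Our main result is that the phenomenon is governed by the exponent

$$q_d=2p-1+\frac p{d-1}. \tag{1.5}$$

Put $n_2=2$ and $n_d=d+3$ for $d\ge3$. Under conditions (1)–(3), we prove the following.

- If $q<q_d$, or if $d=2$ and $q=q_2=3p-1$, then $m=m_\infty$ (Theorem 3.2).
- If $q>q_d$ and $n\ge n_d$, then $m<m_\infty$ for some smooth $f$ with $f_{uu}>0$. This $f$ can be chosen to satisfy (1.4) with any prescribed $r>p$ (Theorem 4.1).
- If $q<q_d$, $f\in C^1$, and (1.4) holds with $r$ close enough to $p$, then every optimal control is bounded (Theorem 5.2).

The theorems for (1.1) correspond to the formal value $q_1=\infty$. We do not decide whether a gap can occur at $q=q_d$ for $d\ge3$, or above $q_d$ for $n<n_d$. Nonzero boundary data and general terms with lower derivatives are not treated.

The roles of convexity and linearity in existence theory for Darboux–Goursat systems were studied in [8, 12, 18]. We know of no earlier result on the Lavrentiev phenomenon for (1.2) and (1.3). In one variable it occurs for nonautonomous integrands [3, 13, 16] and for autonomous integrands with second derivatives [10, 17]. For autonomous integrals depending on the gradient of a scalar function, results excluding a gap are given in [6, 7].

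Several of our tools have earlier sources. Slowing down a trajectory is the basic device of the theory in one variable. In several variables it affects whole hyperplanes, so we first concentrate the large values of the control at few points. The decomposition used for this comes from discrepancy theory [1, 5]. Our example penalizes large controls away from a prescribed graph, as in [3, 13, 16]. It also lets a part of the state imitate the independent variables, in the spirit of [17].

Section 2 collects known facts, and Sections 3, 4 and 5 contain the three results above. Section 6 applies the first of them to wave and sorption models.

## 2. Preliminaries

A box is a product of compact intervals. For a function $z$ and a box $R$, let $F_z(R)$ be the alternating sum of the values of $z$ at the vertices of $R$, with the plus sign at the upper vertex. If $z$ is continuous and the distribution $Dz$ is integrable, then

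$$F_z(R)=\int_R Dz. \tag{2.1}$$

We write $\int_{x_i=s}$ for the integral over a hyperplane section of $K$. The symbols $|x|$ and $\|x\|$ denote the Euclidean and the maximum norm, $|E|$ is the Lebesgue measure of $E$, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C$ may change from line to line.

**Lemma 2.1.** *If $u_k\rightharpoonup u$ weakly in $L^p$, then $z_{u_k}\to z_u$ uniformly, and*

$$\int_K g(z_u,u)\le\liminf_{k\to\infty}\int_K g(z_{u_k},u_k)$$

*for every continuous $g\ge0$ that is convex in $u$. In particular, $m$ is attained under conditions (1) and (2).*

**Proof.** The trajectories converge pointwise, and they are equicontinuous by Hölder's inequality. The inequality is then the classical lower semicontinuity theorem [9, 10.8(i)]. Under (2), minimizing sequences are bounded in $L^p$. ∎

We also use two known theorems.

*Richter–Tchakaloff theorem* (see [4]). Let $\nu$ be a finite positive measure concentrated on a set $E$, and let $J$ real $\nu$-integrable functions on $E$ be given. Then some positive combination of at most $J$ point masses in $E$ gives these functions the same integrals as $\nu$.

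*Harris inequality* (see [14]). If bounded functions $g,h$ on a unit cube are nondecreasing in each variable, then $\int gh\ge\int g\int h$. In one variable, the inequality is strict unless $g$ or $h$ is constant a.e.

## 3. On the approximation by bounded controls

The first lemma replaces a vector measure by a finite sum of atoms with almost the same distribution function.

**Lemma 3.1.** *Let $\nu$ be an absolutely continuous positive measure of finite mass $\mu>0$, concentrated on $E\subset K$. Let $e:E\to\mathbb R^n$ be measurable with $|e|\le1$, let $g$ be $\nu$-integrable, and let $L\in\mathbb N$. There exist points $P_j\in E$ and weights $w_j>0$, $1\le j\le J$, such that*

$$J\le(n+2)(L+1)^{d-1}2^L,\qquad \sum_j w_j=\mu,\qquad \sum_j w_jg(P_j)=\int g\,d\nu,$$

*and, for every $x\in K$,*

$$\Big|\sum_j\theta_jw_je(P_j)-\int_{[0,x]}e\,d\nu\Big|\le2(L+1)^{d-1}2^{-L}\mu. \tag{3.1}$$

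*Here the $\theta_j\in[0,1]$ are arbitrary, except that $\theta_j=1$ if $(P_j)_i<x_i$ for all $i$, and $\theta_j=0$ if $(P_j)_i>x_i$ for some $i$.*

**Proof.** For each box and each direction $i$, fix a hyperplane orthogonal to the $i$th axis that halves the $\nu$-measure of the box. Call a box a *cell* if it is obtained from $K$ by exactly $L$ halvings whose directions form a nondecreasing sequence. There are at most $(L+1)^{d-1}2^L$ cells, each of $\nu$-measure $2^{-L}\mu$.

Remove the boundaries of all cells from $E$. Apply the Richter–Tchakaloff theorem to $g$, to the indicators $1_Q$ of the cells, and to the components of $e1_Q$. This gives every assertion except (3.1).

Fix $x$ and halve $K$ in direction 1. At least one half lies on one side of the hyperplane $\{x':x'_1=x_1\}$. Set it aside and continue with the other half. After $L$ steps there remains one cell, which we call exceptional.

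Cut the pieces set aside in $\{x'_1\ge x_1\}$ into cells. Treat each of the other pieces as we treated $K$, using direction 2 and the remaining number of halvings, and so on. In direction $d$, cut all the pieces set aside into cells.

We obtain a partition of $K$ into cells, of which at most $1+L+\dots+L^{d-1}\le(L+1)^{d-1}$ are exceptional. Every other cell lies in $[0,x]$ or in a half-space $\{x'_i\ge x_i\}$, so it contributes nothing to the difference in (3.1). An exceptional cell contributes at most $2\cdot2^{-L}\mu$. ∎

**Theorem 3.2.** *Let $f\ge0$ satisfy (1) and (3). Assume that $q<q_d$, or that $d=2$ and $q=3p-1$. For every $u\in L^p$ with $I(u)<\infty$, there are bounded controls $u_k$ such that $u_k\to u$ in $L^p$ and $I(u_k)\to I(u)$. If (2) also holds, then $m=m_\infty$.*

**Proof.** We may assume that $u$ is not essentially bounded and, by increasing $q$, that $q>2p-1$. Write $z=z_u$. For $N=2^k$, put

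$$E=\{|u|>N\},\qquad \mu=\int_E|u|,\qquad \varepsilon_k=N^{p-q}\int_{K\setminus E}|u|^q+N^{p-1}\mu.$$

Summing geometric series at each point gives $\sum_k\varepsilon_k\le C\int|u|^p$. Hence $k\varepsilon_k\to0$ along a subsequence, to which we restrict $k$.

If $d=2$, let $\vartheta=p$. Otherwise choose $\vartheta$ with $q-2p+1<\vartheta<p/(d-1)$. Apply Lemma 3.1 with

$$d\nu=|u|1_E\,dx,\qquad e=u/|u|,\qquad g=f(z,u)/|u|,\qquad L=\lceil\vartheta k\rceil.$$

Let $\delta$ be the right-hand side of (3.1), and put $\sigma_j=(w_j/N)^{1/d}$ and $\sigma=\sum_j\sigma_j$. Hölder's inequality gives $\sigma^d\le J^{d-1}\mu/N$. Since $\mu\le\varepsilon_kN^{1-p}$,

$$\sigma^d\le Ck^{(d-1)^2}\varepsilon_kN^{\vartheta(d-1)-p}\to0,\qquad
\delta N^{q-p}\le Ck^{d-1}\varepsilon_kN^{q-2p+1-\vartheta}\to0. \tag{3.2}$$

We now stop all the variables at each point $P_j$. On the $i$th axis, insert an interval $I_j^i$ of length $\sigma_j$ at the point $(P_j)_i$. Intervals inserted at the same point are placed side by side. Let $\alpha_i:[0,1+\sigma]\to[0,1]$ be the continuous map that equals $(P_j)_i$ on $I_j^i$ and has slope 1 elsewhere. Put $\alpha(s)=(\alpha_1(s_1),\dots,\alpha_d(s_d))$.

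Let $S$ be the set of points of $[0,1+\sigma]^d$ with no coordinate in an inserted interval, and let $Q_j=\prod_iI_j^i$. Up to null sets, $\alpha$ maps $S$ bijectively onto $K$ and preserves measure. Define

$$u_k=(u1_{K\setminus E})\circ\alpha\ \text{ on }S,\qquad u_k=Ne(P_j)\ \text{ on }Q_j,\qquad u_k=0\ \text{ elsewhere}.$$

Then $|u_k|\le N$. The trajectory $z_k$ of $u_k$ on the enlarged cube satisfies

$$z_k(s)-z(\alpha(s))=\sum_j\theta_jw_je(P_j)-\int_{[0,\alpha(s)]}e\,d\nu,\qquad \theta_j=\frac{|Q_j\cap[0,s]|}{|Q_j|}.$$

By (3.1), $|z_k-z\circ\alpha|\le\delta$. Condition (3) shows that the cost on $S$ is at most

$$\int_{K\setminus E}f(z,u)+C|E|+C\delta\Big(1+\int_{K\setminus E}|u|^q\Big).$$

On $Q_j$ we have $\alpha=P_j$, and convexity gives $f(z(P_j),Ne(P_j))\le Ng(P_j)+C$. Since $|Q_j|=w_j/N$, the cost on $\bigcup_jQ_j$ is at most

$$\int_Ef(z,u)+C\mu+C\delta N^{q-1}\mu.$$

The rest of the enlarged cube costs at most $C\sigma$. Restricting $u_k$ to $K$ does not increase the cost, because $f\ge0$. Thus, by (3.2),

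$$I(u_k)\le I(u)+C(|E|+\mu+\sigma)+C\delta(1+\varepsilon_kN^{q-p})=I(u)+o(1).$$

The operators $v\mapsto1_S\,(v\circ\alpha)$ are contractions of $L^p(K)$. As $\sigma\to0$, they converge to the identity on continuous functions, and hence on all of $L^p$. Moreover, $\sum_j\int_{Q_j}|u_k|^p=N^{p-1}\mu\to0$. Therefore $u_k\to u$ in $L^p$, and Lemma 2.1 gives $I(u_k)\to I(u)$. Under (2), every control of finite cost belongs to $L^p$. ∎

## 4. On the occurrence of a gap

The next theorem shows that $q_d$ cannot be increased.

**Theorem 4.1.** *Let $q>q_d$, $r>p$ and $n\ge n_d$. There exists $f\in C^\infty(\mathbb R^n\times\mathbb R^n)$, with $f_{uu}$ positive definite, that satisfies (1)–(3) and (1.4) and for which $m_\infty\ge m+1$.*

We first fix the parameters. Since $q_d=p-1+dp/(d-1)$, we can choose a small $\gamma\in(0,1)$ and then decrease $r>p$ so that

$$r-1+\frac{(d+2\gamma)r}{d-1}\le q,\qquad 1-\frac1r<(1+\gamma)\Big(1-\frac1p\Big). \tag{4.1}$$

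Choose a noninteger $\beta$ with

$$\frac{d-1}r<\beta<\frac{d-1}p. \tag{4.2}$$

Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$, and put $\Pi x=y+x_1\mathbf 1$.

Two lemmas are needed. The first provides a function whose mixed derivative is singular along a line.

**Lemma 4.2.** *There is $\Phi\in C^1(\mathbb R^{d-1})$, positively homogeneous of degree $d-\beta$, such that $D(\Phi\circ\Pi)=|\Pi x|^{-\beta}$. All derivatives of $\Phi\circ\Pi$ of order at most one in each variable belong to $L^p_{\rm loc}$.*

**Proof.** Under composition with $\Pi$, the operator $D$ corresponds to

$$P=(\partial_1+\dots+\partial_{d-1})\,\partial_1\cdots\partial_{d-1}.$$

Let $O$ be the positive orthant of $\mathbb R^{d-1}$, and put

$$\Gamma(t)=(\min_jt_j)_+=\int_0^\infty1_O(t-s\mathbf 1)\,ds.$$

This function is Lipschitz, and $(\sum_j\partial_j)\Gamma=1_O$. Hence $P\Gamma$ is the Dirac measure. Moreover, the product of any subset of the $d$ factors of $P$ maps $\Gamma$ to a nonnegative Radon measure.

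Choose a radial $\omega\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$, $\omega\ge0$, with $\int_0^\infty\lambda^{-\beta-1}\omega(t/\lambda)\,d\lambda=|t|^{-\beta}$. Let $j=\lfloor d-\beta\rfloor$, so that $1\le j\le d-1$. Let $G$ be $\Gamma*\omega$ minus its Taylor polynomial of degree $j$ at the origin. Then $PG=\omega$, and

$$|G(t)|\le C\min(|t|^{j+1},|t|^j),\qquad |\nabla G(t)|\le C\min(|t|^j,|t|^{j-1}).$$

Since $j<d-\beta<j+1$, the integral

$$\Phi(t)=\int_0^\infty\lambda^{d-\beta-1}G(t/\lambda)\,d\lambda$$

converges locally uniformly together with its gradient. It has the required homogeneity, and $P\Phi=|t|^{-\beta}$.

The part of the integral over $\lambda>1$ is smooth. The part over $\lambda<1$ differs by a polynomial from $\Gamma*V_0$, where $V_0=\int_0^1\lambda^{-\beta-1}\omega(\cdot/\lambda)\,d\lambda$. The function $V_0$ has compact support, and it belongs to $L^p$ by (4.2). Its convolution with a Radon measure is in $L^p_{\rm loc}$, which proves the last assertion. ∎

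We split the state and the control as $z=(T,Z)$ and $u=(a,v)$, where $T,a\in\mathbb R^{n_d-1}$ and $Z,v\in\mathbb R$. The second lemma allows an autonomous cost to recognize an approximate position in $K$ from the value of $T$.

**Lemma 4.3.** *There exist a control $u_*=(a_*,v_*)\in L^p$ with trajectory $(T_*,Z_*)$, an interior point $x^0$ of $K$, a smooth map $\tau:\mathbb R^{n_d-1}\to\mathbb R^{d-1}$, a smooth compactly supported $\kappa:\mathbb R^{n_d-1}\to[0,1]$, a constant $c_0\ge1$, and a smooth $f_0(T,a)\ge0$, with the following properties.*

*(a) $T_*$ is smooth near $x^0$, and $\kappa=1$ near $T_*(x^0)$. At $x^0$, the map $\tau\circ T_*$ has the value $0$ and the derivative $\Pi$.*

*(b) Almost everywhere on $\{\kappa(T_*)>0\}$, we have $Z_*=\Phi(\tau(T_*))$ and $v_*\le|\tau(T_*)|^{-\beta}+c_0$.*

*(c) $f_0$ is convex in $a$, and $f_0(T_*,a_*)=0$. For bounded $T$, we have $f_0+|\partial_Tf_0|\le C(1+|a|)$.*

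*(d) If $(a_k)$ is bounded in $L^p$ and $\int f_0(z_{a_k},a_k)\to0$, then a subsequence converges in $L^1$ to a control obtained from $a_*$ by permuting the variables.*

**Proof.** Fix a smooth, convex, Lipschitz function $\pi_0\ge0$ that vanishes exactly on $(-\infty,0]$. By Jensen's inequality, $\int\pi_0(g_k)\to0$ implies $(g_k)_+\to0$ in $L^1$.

*The case $d=2$.* Take

$$a_*=2,\qquad T_*=2x_1x_2,\qquad x^0=(\tfrac12,\tfrac12),\qquad \tau(T)=T-\tfrac12,\qquad f_0=\pi_0(a-2)+\pi_0(2-a).$$

Let $\kappa$ be supported in $[\frac14,\frac34]$ and equal to 1 near $\frac12$. Put $Z_*=\chi(T_*)\Phi(T_*-\frac12)$, where $\chi$ is smooth, vanishes near 0, and equals 1 on $[\frac14,\frac34]$. Where $\kappa(T_*)>0$, we have

$$v_*=DZ_*=(1+2t)|t|^{-\beta}+2\Phi'(t),\qquad t=T_*-\tfrac12.$$

Elsewhere $v_*$ is bounded. Since $\beta p<1$, all the assertions follow.

*The case $d\ge3$.* Number the components of $T$ and $a$ by $0,\dots,d+1$. Let $\varphi$ be smooth, convex, Lipschitz, and equal to $s^2$ on $[0,d]$. Consider the conditions

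$$a^0=1,\qquad 0\le a^i\le1,\qquad T^i(1-a^i)\le0,\qquad T^0-\tfrac12\le T^i\le\tfrac12\qquad(1\le i\le d),$$

$$\varphi(a^1+\dots+a^d)\le a^{d+1},\qquad T^{d+1}\le d(d+1)/4. \tag{4.3}$$

They form a finite list of inequalities $g_l(T,a)\le0$, each $g_l$ being convex in $a$. Put $f_0=\sum_l\pi_0(g_l)$. The control

$$a_*^0=1,\qquad a_*^i=1_{\{x_i>1/2\}},\qquad a_*^{d+1}=(a_*^1+\dots+a_*^d)^2$$

satisfies (4.3), and so (c) holds.

To prove (d), pass to a weak limit $a$, with trajectory $T$. By Lemma 2.1, it satisfies (4.3). For $1\le i\le d$, the function $T^i$ is nondecreasing in each variable, and $a^i=1$ a.e. on $\Omega_i=\{T^i>0\}$. Up to a null set, the complement of $\Omega_i$ is a countable union of boxes $[0,x]$ on which $\int a^i=0$. Thus we may take $a^i=1_{\Omega_i}$, which is nondecreasing in each variable.

At the corner $x=\mathbf 1$, conditions (4.3) give

$$\int a^i=\frac12,\qquad \int(a^1+\dots+a^d)^2\le\int a^{d+1}\le\frac d2+\frac{d(d-1)}4. \tag{4.4}$$

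Fix $l$, and let $\bar a^i(x_l)$ be the mean of $a^i$ over the other variables. For $i\ne j$, the Harris inequality gives

$$\int_Ka^ia^j\ge\int_0^1\bar a^i\bar a^j\,dx_l\ge\frac14.$$

By (4.4), equality holds throughout. Hence one of $\bar a^i,\bar a^j$ is constant. By monotonicity, the corresponding function $a^i$ or $a^j$ does not depend on $x_l$, up to a null set.

So each variable affects at most one of the $d$ nonconstant functions $a^1,\dots,a^d$. After a permutation of the variables, $a^i=a_*^i$ for $i\le d$. Equality in (4.4) then gives $a^{d+1}=a_*^{d+1}$.

It remains to show that the convergence is strong. This is clear for $a^0_k$. For $1\le i\le d$, the distance from $a_k^i$ to $[0,1]$ tends to zero in $L^1$ and the weak limit takes only the values 0 and 1, so $a_k^i\to a_*^i$ in $L^1$. Consequently $(a_*^{d+1}-a_k^{d+1})_+\to0$ in $L^1$. Together with weak convergence, this settles the last component.

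Finally, take $x^0=\frac34\mathbf 1$. Wherever $T_*^1,\dots,T_*^d>0$, we have

$$x_i=\frac{T_*^0(x)}{2\,(T_*^0(x)-T_*^i(x))}.$$

Hence there is a smooth $\tau$ with $\tau(T_*(x))=\Pi(x-x^0)$ near $x^0$, and $T_*$ takes the value $T_*(x^0)$ only at $x^0$. Put $Z_*(x)=\chi(x)\Phi(\Pi(x-x^0))$, where $\chi$ is smooth, supported in the interior of $K$, and equal to 1 near $x^0$. By Lemma 4.2, $v_*=DZ_*\in L^p$. Properties (a) and (b) hold for a cutoff $\kappa$ supported close enough to $T_*(x^0)$. ∎

**Proof of Theorem 4.1.** We take $n=n_d$. Any further components are simply included in the first term of (4.6) below.

*Step 1. The integrand.* Put $c_1=(2\sqrt d)^{-\beta}$ and

$$\ell_k=2^{-k},\qquad s_k=\ell_k^{1+\gamma},\qquad b_k=s_k\ell_k^{d-1},\qquad N_k=\ell_k^{-\beta},\qquad \eta_k=\ell_k^\gamma N_kb_k. \tag{4.5}$$

Since $\eta_k=\ell_k^{d+2\gamma-\beta}$, conditions (4.1) and (4.2) give $\eta_k^{-1}\le N_k^{q-r}$.

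By mollifying $(s-c_0-1)_+^r$, we obtain a smooth convex $\pi\ge0$ that vanishes on $(-\infty,c_0]$ and satisfies

$$\pi(s)\le Cs_+^r,\qquad 0\le\pi'(s)\le Cs_+^{r-1},\qquad s_+^r\le C(1+\pi(s)).$$

Choose smooth functions $\Phi_k$ with $|\Phi_k-\Phi|\le\eta_k$ and $|\nabla\Phi_k|\le C$ on $\tau(\operatorname{supp}\kappa)$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$. Put

$$\phi_k(z)=\phi\Big(\frac{Z-\Phi_k(\tau(T))}{\eta_k}\Big).$$

With large constants $\Lambda$ and $k_0$, define

$$\begin{aligned}f(z,u)={}&(1+|u|^2)^{p/2}+\Lambda f_0(T,a)\\
&+\kappa(T)\Big[\pi\big(v-|\tau(T)|^{-\beta}\big)+N_{k_0}^r\phi_{k_0}(z)+\sum_{k>k_0}k^{-2}\pi\big(v-\tfrac14c_1N_{k-1}\big)\phi_k(z)\Big].\end{aligned} \tag{4.6}$$

The first term in the bracket is read as zero where $\tau=0$. It vanishes near each such point, and the series is locally finite. Hence $f$ is smooth. Clearly $f_{uu}>0$, and (1), (2) and (1.4) hold.

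The first term in the bracket is nonzero only if $|\tau|^{-\beta}\le v$. On $\operatorname{supp}\kappa$, its gradient in $z$ is therefore at most $Cv_+^{r+1/\beta}$, and $r+1/\beta\le q$. The $k$th term of the series is nonzero only if $N_k\le Cv$, so its gradient in $z$ is at most $Ck^{-2}v_+^q$. This proves (3).

By Lemma 4.3, all terms of (4.6) but the first vanish along $u_*$. Thus $I_*=I(u_*)$ is finite and independent of $\Lambda$ and $k_0$. It suffices to show that every control $u=(a,v)$ with

$$I(u)\le I_*+1 \tag{4.7}$$

is essentially unbounded. Let $(T,Z)$ be its trajectory, and put $t(x)=\tau(T(x))$. From now on, $f$ is evaluated along this process. We shall choose small $\varepsilon,\rho,\delta$ and large $\Lambda,k_0$, in this order and independently of $u$.

*Step 2. A zero at which $t$ is nearly linear at all scales.* The cost is invariant under permutations of the variables. By Lemma 4.3(d), for large $\Lambda$ we may therefore assume that $\int|a-a_*|\le\delta$.

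Let $Q=\{\|x-x^0\|\le\rho\}$. By Lemma 4.3(a), for small $\rho$ and $\delta$ we have $\kappa(T)=1$ on $Q$. Also, $\tau'(T)\partial_iT_*$ differs there from the $i$th column of $\Pi$ by at most $\varepsilon$. Put

$$g_i(s)=\int_{x_i=s}\big(C_1|a-a_*|+\delta f\big),$$

where $C_1$ bounds $|\tau'|$ on $\operatorname{supp}\kappa$, and extend $g_i$ by zero. By (4.7), $\sum_i\int g_i\le C\delta$. Integration along segments parallel to the axes gives

$$|t(x')-t(x)-\Pi(x'-x)|\le\sum_i\Big(\varepsilon|x_i'-x_i|+\Big|\int_{x_i}^{x_i'}g_i\Big|\Big),\qquad x,x'\in Q. \tag{4.8}$$

In particular, $|t(x)-\Pi(x-x^0)|\le d\varepsilon\rho+C\delta<\rho/4$ on $Q$. By the Poincaré–Miranda theorem, each $x_1$ with $|x_1-x_1^0|\le\rho/4$ is the first coordinate of a zero of $t$ in the cube $\{\|x-x^0\|\le\rho/2\}$. We consider only zeros in this cube.

Put

$$W(x,\varrho)=\sum_i\int_{x_i-\varrho}^{x_i+\varrho}g_i.$$

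Call a zero $x$ *good* if $W(x,\varrho)\le\varepsilon\varrho$ for all $\varrho>0$. For any other zero $x$, let $\varrho_x>0$ be the largest $\varrho$ with $W(x,\varrho)\ge\varepsilon\varrho$.

If $x'$ is a zero with $\|x'-x\|\ge\varrho_x$, then (4.8) gives $|\Pi(x'-x)|\le(d+1)\varepsilon\|x'-x\|$. For small $\varepsilon$, it follows that

$$|x_i'-x_i|\ge\tfrac12\|x'-x\|\quad\text{for every }i. \tag{4.9}$$

By Vitali's covering lemma, we can select zeros $x^j$ that are not good, with $\varrho_j=\varrho_{x^j}$, so that the closed cubes of radius $2\varrho_j$ about them are disjoint and those of radius $10\varrho_j$ cover all zeros that are not good. By (4.9), the intervals $[x_i^j-\varrho_j,x_i^j+\varrho_j]$ are disjoint for each fixed $i$. Hence

$$\varepsilon\sum_j\varrho_j\le\sum_jW(x^j,\varrho_j)\le C\delta.$$

For small $\delta$ we get $20\sum_j\varrho_j<\rho/2$. The first coordinates of the zeros fill an interval of length $\rho/2$, so a good zero exists.

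Move the origin to this zero. Within $Q$, for $\xi>0$, we then have

$$|t(x)-\Pi x|\le(d+1)\varepsilon\|x\|,\qquad |t(\xi,y)-t(-\xi,y)-2\xi\mathbf 1|\le3\varepsilon\xi, \tag{4.10}$$

$$\int_{\{|x_1|\le\xi\}}f\le\frac{\varepsilon\xi}\delta. \tag{4.11}$$

*Step 3. Values at the vertices force a large control.* Let $R_k=[-s_k,s_k]\times[-\ell_k,\ell_k]^{d-1}$. A *test box of level $k$* is a box

$$R=[-\xi,\xi]\times\prod_{j=1}^{d-1}[-\zeta_j,\zeta_j],\qquad s_k\le\xi\le2s_k,\quad \ell_k\le\zeta_j\le2\ell_k.$$

For large $k_0$ and $k\ge k_0$, we have $R_k\subset R\subset R_{k-1}\subset Q$ and $s_k\le\varepsilon\ell_k$. Consider the two statements

- $(A_k)$: $|Z-\Phi(t)|\le3\eta_k$ at all vertices of some test box of level $k$;
- $(B_k)$: $|R_k\cap\{v<c_1N_k/2\}|\le b_{k+1}/2$.

We show that $(A_k)$ implies $(B_k)$. Below, $\theta(\varepsilon)$ denotes quantities that depend only on $\varepsilon,d,\Phi$ and tend to zero with $\varepsilon$. The symbols $O$ and $o$ refer to $k\to\infty$. They may depend on $\varepsilon$ and $\delta$, but are uniform in $u$ and $k_0$.

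Let $R$ be the box in $(A_k)$, and put $V(x)=|\Pi x|^{-\beta}$. Then $\int_RV\le CN_kb_k$. Group the vertices of $R$ into pairs $(\pm\xi,y)$. By (4.10), both values $t(\pm\xi,y)$ lie within $C\varepsilon\ell_k$ of $y$. The gradient of $\Phi$ is continuous and homogeneous of degree $d-1-\beta$. So the mean value theorem and (4.10) give

$$\big|\Phi(t(\xi,y))-\Phi(t(-\xi,y))-2\xi\,\mathbf 1\cdot\nabla\Phi(y)\big|\le\theta(\varepsilon)N_kb_k.$$

The same estimate holds with $\Pi$ in place of $t$. By (2.1) and $(A_k)$,

$$\Big|\int_R(v-V)\Big|=|F_Z(R)-F_{\Phi\circ\Pi}(R)|\le(\theta(\varepsilon)+o(1))N_kb_k. \tag{4.12}$$

Next we estimate $(v-V)_+$. On $R'=R\cap\{\|y\|\ge4s_k\}$ we have $|\Pi x|\ge\|x\|/2$, so (4.10) gives $|t|^{-\beta}\le(1+C\varepsilon)V$. By (4.6), $(v-|t|^{-\beta})_+^r\le Cf$. Hölder's inequality and (4.11) yield

$$\int_{R'}(v-V)_+\le C\varepsilon N_kb_k+O\big(b_k^{1-1/r}s_k^{1/r}\big)=C\varepsilon N_kb_k+O\big(b_k\ell_k^{-(d-1)/r}\big).$$

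The set $R\setminus R'$ has measure $O(s_k^d)$. Using $|v|^p\le f$, (4.11) and the second inequality of (4.1), we get

$$\int_{R\setminus R'}|v|=O\big(s_k^{1+(d-1)(1-1/p)}\big)=O\big(b_k\ell_k^{-(d-1)/r}\big).$$

By (4.2), $\ell_k^{-(d-1)/r}=o(N_k)$. Together with (4.12), these estimates give

$$\int_R(V-v)_+\le(\theta(\varepsilon)+o(1))N_kb_k.$$

On $R_k$ we have $V\ge c_1N_k$, and $b_{k+1}\ge2^{-d-1}b_k$. Thus $(B_k)$ follows from Chebyshev's inequality if $\varepsilon$ is small and $k_0$ is large.

*Step 4. Passage to the next level.* The parameters $(\xi,\zeta)$ of the test boxes of level $k$ fill a set of measure $b_k$. Their vertices sweep out $2^d$ disjoint congruent copies of this set in $R_{k-1}$. Hence $(A_k)$ holds whenever

$$X_k=R_{k-1}\cap\{|Z-\Phi(t)|>3\eta_k\}$$

has measure less than $b_k$. Note that $\phi_k(z)=1$ on $X_k$.

On $X_{k_0}$ we have $f\ge N_{k_0}^r$. For $k>k_0$, we have $f\ge ck^{-2}N_k^r$ on $X_k\cap\{v\ge c_1N_{k-1}/2\}$. By (4.11) and (4.2), each of these sets has measure

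$$O\big(k^2s_k\ell_k^{\beta r}\big)=o(b_k).$$

For large $k_0$, this proves $(A_{k_0})$ and shows that $(B_{k-1})$ implies $(A_k)$.

By induction, $(B_k)$ holds for all $k\ge k_0$. So $v\ge c_1N_k/2$ on a set of positive measure for every such $k$, and $u$ is essentially unbounded. Therefore $m_\infty\ge I_*+1\ge m+1$. ∎

For the Darboux–Goursat system, Theorems 3.2 and 4.1 give a necessary and sufficient condition.

**Theorem 4.4.** *Let $d=2$ and $n\ge2$. The equality $m=m_\infty$ holds for every integrand satisfying (1)–(3) if and only if $q\le3p-1$. The same is true within the class of smooth integrands with positive definite $f_{uu}$.*

## 5. On the existence of a bounded optimal control

In this section, $f\in C^1$ satisfies (1) and (2), and $u$ is an optimal control. Put

$$z=z_u,\qquad \psi=f_u(z,u),\qquad H=\psi\cdot u-f(z,u).$$

Convexity gives

$$H\ge\psi\cdot v-f(z,v)\quad\text{for all }v\in\mathbb R^n,\qquad |u|^{p-1}\le C(1+|\psi|). \tag{5.1}$$

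The following form of the Erdmann condition needs no restriction on $f_z$.

**Lemma 5.1.** *For each $i$ and almost every $s$, we have $\int_{x_i=s}H\le0$. If $p\ge2$, the trajectory $z$ is Lipschitz.*

**Proof.** Let $A\subset[0,1]$ be measurable and let $\lambda>1$. Stretch the $i$th axis by the factor $\lambda$ on $A$, and transport $z$ by this map. The control is divided by $\lambda$ on the stretched part. Restricting the new process to $K$ and using optimality, we obtain

$$\int_{\{x_i\in A\}}\frac{f(z,u)-\lambda f(z,u/\lambda)}{\lambda-1}\le0.$$

The integrand is at least $-f(z,0)$ by convexity, and it tends to $H$ as $\lambda\downarrow1$. Fatou's lemma gives the first assertion.

By (5.1), $H\ge|\psi|-C\ge c|u|^{p-1}-C$. For $p\ge2$, the integrals $\int_{x_i=s}|u|$ are therefore essentially bounded, and they dominate $|\partial_iz|$. ∎

**Theorem 5.2.** *Let $f\in C^1$ satisfy (1)–(3) and (1.4), and suppose that*

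$$q<(p-1)\Big(1+\frac d{d-1}\cdot\frac r{r-1}\Big). \tag{5.2}$$

*Then an optimal control exists, and every optimal control is essentially bounded and satisfies*

$$f_u(z(x),u(x))=-\int_{[x,\mathbf 1]}f_z(z,u)\quad\text{a.e. on }K. \tag{5.3}$$

**Proof.** Existence follows from Lemma 2.1. Put $r'=r/(r-1)$. By (5.1) and (1.4), $H\ge c|\psi|^{r'}-C$. Lemma 5.1 gives

$$\int_{x_i=s}|\psi|^{r'}\le C\quad\text{for each }i\text{ and almost every }s. \tag{5.4}$$

Let $K_b=K\cap\{x_1\ge b\}$. We first show that if $u$ is bounded on $K_b$, $b<1$, then $|u|\le C_*$ there, with $C_*$ independent of $b$.

A bounded variation of $u$ supported in $K_b$ changes $z$ only in $K_b$. Differentiating $I$ and using Fubini's theorem, we obtain (5.3) on $K_b$. So $\psi$ has a continuous representative on $K_b$, which we extend by zero beyond the faces $x_i=1$. Estimate (5.4) holds for every section of this function. Let $\Theta\ge1$ be an essential bound of $|f_z(z,u)|$ on $K_b$.

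Let $A_k^i$ denote averaging in the $i$th variable over $[x_i,x_i+2^{-k}]$. For $\mathbf k\in\mathbb Z^d$, put

$$\Delta_{\mathbf k}=\prod_i(A^i_{k_i+1}-A^i_{k_i}),\qquad l=\sum_ik_i,\qquad j=\max_ik_i-\frac ld\ge0.$$

By telescoping, $\psi=\sum_{\mathbf k}\Delta_{\mathbf k}\psi$ on $K_b$, the sum being taken over expanding cubes. With $\lambda=(d-1)/(dr')<1$, we have

$$|\Delta_{\mathbf k}\psi|\le2^{-l}\Theta,\qquad |\Delta_{\mathbf k}\psi|\le C2^{\lambda l-j/r'}. \tag{5.5}$$

The first bound holds because $\Delta_{\mathbf k}\psi$ is an average of vectors $\pm F_\psi(R)$ with $|R|\le2^{-l}$. The second follows from Hölder's inequality and (5.4), applied in the direction with the largest $k_i$.

For fixed $l$, at most $C(1+h)^{d-1}$ indices $\mathbf k$ have $j\le h$. Define $l_0$ by $2^{(1+\lambda)l_0}=\Theta$. Sum the second bound of (5.5) for $l\le l_0$, and the geometric mean of the two bounds for $l>l_0$. This gives

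$$\Psi:=\max_{K_b}|\psi|\le C\Theta^{\lambda/(1+\lambda)}.$$

By (3) and (5.1), we may take $\Theta=C(1+\Psi)^{q/(p-1)}$. Condition (5.2) says that $\frac q{p-1}\cdot\frac\lambda{1+\lambda}<1$. Hence $\Psi$ is bounded independently of $b$, and (5.1) gives the constant $C_*$.

Now suppose that $|u|\le C_*$ a.e. on $K_b$. This is trivially true for $b=1$. For $N\ge1$, put

$$b'=\max(0,b-N^{-q}),\qquad E=K_{b'}\cap\{|u|>N\},\qquad \mu=\int_E|u|.$$

Replace $u$ by zero on $E$. The trajectory changes by at most $\mu$, and only in $K_{b'}$. By optimality, (2) and (3),

$$0\le\int_E(C-c|u|^p)+C\mu\big(1+C_*^q+(b-b')N^q\big)\le\mu\,(C'-cN^{p-1}),$$

where $C'$ does not depend on $b$ or $N$. For a fixed large $N$, we get $\mu=0$. So $u$ is bounded on $K_{b'}$, and hence bounded by $C_*$ there. Finitely many steps lead to $b=0$. ∎

The right-hand side of (5.2) is continuous in $r$ and equals $q_d$ at $r=p$. Thus, for $q<q_d$, optimal controls are bounded whenever $r$ is close enough to $p$. For $q>q_d$ and $n\ge n_d$, Theorem 4.1 shows that no $r>p$ guarantees this.

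## 6. On some physical models

In characteristic coordinates, a forced semilinear wave equation has the form

$$z_{xy}=G(z)+u,\qquad z(\cdot,0)=z(0,\cdot)=0. \tag{6.1}$$

We assume that $G$ is Lipschitz, which covers the Klein–Gordon and sine-Gordon equations. Let the cost be $\int_Kf(z,u)$, where $f$ satisfies (1)–(3) and (1.4) with $q=r=3p-1$.

Take $v=z_{xy}$ as a new control. It is bounded, or belongs to $L^p$, exactly when $u$ does. By convexity and (1.4), $f$ is locally Lipschitz in $u$ with a constant of order $1+|u|^q$. Hence the nonnegative integrand $f(z,v-G(z))$ satisfies (1) and (3), and Theorem 3.2 applies. The best cost obtainable with forces of amplitude at most $R$ therefore tends, as $R\to\infty$, to the infimum over all integrable forces.

The gas filter of [15, Section 5], operated at a constant flow speed, is described by

$$z_{xt}+az_x+bz_t=w,$$

with zero Goursat data. Here $a$ and $b$ are constants, $z$ is the deviation of the gas concentration from its initial profile, and $w$ is the input. The weighted quantities $\zeta=e^{at+bx}z$ and $u=e^{at+bx}w$ satisfy $\zeta_{xt}=ab\,\zeta+u$, which is of the form (6.1). So the same conclusion holds for every cost $\int_Kf(\zeta,u)$ of the above class.
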